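# A note on the local convergence of Douglas-Rachford for phase retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof that the relaxed-reflect-reflect (RRR) algorithm for complex phase retrieval converges linearly near a solution. One norm identity shows that each iteration shrinks the distance to an explicit set of fixed points. No singular value decomposition or outside convergence theorem is needed. The proof covers all step sizes in $(0,2)$, allows vanishing magnitudes, and extends to the RAAR algorithm. We also show that the usual spectral gap hypothesis cannot be dropped.**

***Index Terms*—phase retrieval, Douglas-Rachford, local linear convergence**

## I. Introduction

In phase retrieval one observes the absolute values of linear measurements of a signal and seeks the signal itself. The algorithms favored in optics and crystallography are relaxations of Douglas-Rachford, such as RRR [6] and relaxed averaged alternating reflections (RAAR) [14].

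This note concerns the local linear convergence theorem stated for RRR by Levin and Bendory [9, Thm. 1]. They refer to Li and Zhou [13] for its details and proof. The result in [13] is about RAAR, as the later version [10] records, so we treat both algorithms.

The details left to [13] matter: there is a spectral gap hypothesis, and the error is measured after projection and up to a global phase. Without them the statement is false (see Section III). We prove the theorem with these details restored and with no further assumptions. We also obtain convergence of the unprojected iterates.

The simplification comes from the choice of error. RRR has many fixed points near a solution, so it cannot contract the distance to that solution. It does contract the distance to those fixed points, because they fill exactly the directions that its derivative fails to shorten. The whole proof is in Section IV-A.

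## II. Problem Statement and Previous Work

Let $A\in\mathbb C^{m\times n}$ and $0\ne b\in\mathbb R^m_{\ge0}$. We look for a point common to $L=\operatorname{col}(A)$ and $\mathcal M=\{z\in\mathbb C^m:|z|=b\}$. The projections onto these sets are
$$P_Az=AA^\dagger z,\qquad P_{\mathcal M}(z)=b\odot\operatorname{phase}(z),$$
with $\operatorname{phase}(0)=1$. Put $P_A^c=I-P_A$, and for each projection $P$ write $R=2P-I$ for its reflection. The algorithms iterate $z^{t+1}=T(z^t)$, where:

- for RRR with step size $\eta\in(0,2)$,
$$T=I+\eta(2P_AP_{\mathcal M}-P_A-P_{\mathcal M})=\left(1-\tfrac\eta2\right)I+\tfrac\eta2R_AR_{\mathcal M};\tag{1}$$
- for RAAR with parameter $\beta\in(0,1]$,
$$T=\tfrac\beta2(I+R_AR_{\mathcal M})+(1-\beta)P_{\mathcal M}.\tag{2}$$

Douglas-Rachford is the case $\eta=1$, or $\beta=1$.

Throughout, $\mathbb C^m$ is a real Euclidean space with $\langle u,v\rangle=\operatorname{Re}(u^*v)$. Fix $z^*\in L\cap\mathcal M$ and let
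$$\mathcal O=\{\alpha z^*:|\alpha|=1\},\qquad V=\{i\tau\odot z^*:\tau\in\mathbb R^m\}.$$
Thus $\mathcal O$ is the solution up to a global phase, and $V$ is the tangent space of $\mathcal M$ at $z^*$. Let $P_V$ be the orthogonal projection onto $V$, and set
$$\lambda=\max\{\|P_Vu\|:u\in L,\ u\perp iz^*,\ \|u\|=1\}.$$
The *spectral gap condition* is $\lambda<1$, or equivalently
$$L\cap V=\mathbb R\,iz^*.\tag{G}$$
For isometric $A$ and positive $b$, this is exactly hypothesis (14) of [13] and hypothesis (20) of [4], since then $\|P_Vu\|=\|\operatorname{Im}(\overline{\operatorname{phase}(z^*)}\odot u)\|$.

Chen and Fannjiang [4, Thm. 4.1] treated Douglas-Rachford, and Li and Zhou [13, Thm. 4] adapted their argument to RAAR. (Our numbering and comments refer to the preprints.) Both pass to a real form of the sensing matrix and analyze its singular vectors. Their one-step estimate bounds the error of the *projected* iterate by that of the previous *unprojected* iterate, so iterating it requires an additional argument. Our estimate has the same quantity on both sides.

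General results for Douglas-Rachford and RRR [5], [8], [15] assume a form of transversality. For positive $b$ this means $L+V=\mathbb C^m$. It always fails when $m\ge2n$, because $\dim_{\mathbb R}(L+V)\le2n+m-1$.

The ingredients of our proof have precedents.

- Linearizing at a nearest fixed point is the method of Lewis and Malick [11] for alternating projections; see also [16]. Fält and Giselsson [7, Thm. 4] extend it to relaxed projections, but exclude the case of two reflections needed here.
- The fixed space and the rate of the linearized iteration are known from the theory of two subspaces [2], [3].
- The fixed points of RRR are described in [9, Lemmas 1 and 2].
- Li and Zhao [12] project onto a fixed point set to analyze graph projection splitting. They mention, but omit, an adaptation to Douglas-Rachford.

Our contribution is to combine these ideas into a short, complete argument. None of these results is assumed below.

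## III. Basic analysis

Following [9], we say that $z$ *corresponds to a solution* when $P_Az=P_{\mathcal M}(z)$. By (1), such a point is fixed by RRR.

**Theorem 1.** *Let $z^*\in L\cap\mathcal M$ satisfy (G), and let $T$ be (1) or (2). There is $\rho<1$ with the following property. For each $q\in(\rho,1)$ and all $z^0$ close enough to $z^*$, the iterates converge to a point $z^\infty$ with $P_Az^\infty=P_{\mathcal M}(z^\infty)\in\mathcal O$, and for all $t\geq0$,*
$$\|z^t-z^\infty\|\le\frac{2q^t}{1-q}\operatorname{dist}(z^0,\mathcal O),\tag{3}$$
$$\operatorname{dist}(P_Az^t,\mathcal O)\le q^t\operatorname{dist}(z^0,\mathcal O).\tag{4}$$

*Proof.* See Section IV-A. □

Suppose $A$ is isometric, $z^*=Ax^*$, and the iteration starts at $z^0=Ax^0$. For $x^t=A^*z^t$, the bound (4) becomes
$$\min_{|\alpha|=1}\|\alpha x^t-x^*\|\le q^t\min_{|\alpha|=1}\|\alpha x^0-x^*\|,$$
which is the conclusion of [13]. Theorem 1 itself needs neither isometry nor $m\ge2n$, and it enlarges the range $\eta\in(0,1]$ of [9] to $(0,2)$.

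One cannot ask for $z^\infty=z^*$, since every point of $\mathcal O$ is fixed. Nor can isometry and $m\ge2n$ replace (G). For example, take $A=2^{-1/2}\binom{I_2}{I_2}$ and $z^*=(1,1,1,1)$. For small $\theta\neq0$, the point $(1,e^{i\theta},1,e^{i\theta})$ is fixed, is close to $z^*$, and lies in $L\setminus\mathcal O$. In fact, (G) is the weakest possible hypothesis, and it is automatic for injective measurements:

**Lemma 1.** *Each of the following implies (G):*

*(a) the bound (4) holds for some $q<1$ and all $z^0$ near $z^*$;*

*(b) $|Ax|$ determines every $x\in\mathbb C^n$ up to a global phase (cf. [1]).*

*Proof.* See Section IV-B. □

The rate can be made explicit. At $\eta=1$ it equals $\lambda$, the constant in [4].

**Lemma 2.** *For RRR, Theorem 1 holds with $\rho=\sqrt{1-\eta(2-\eta)(1-\lambda^2)}$.*

*Proof.* See Section IV-C. □

We finish with the two local results of [9] for real $A$ and $z$. An RRR step is $z\mapsto z-\eta g(z)$, where
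$$g(z)=P_A(z-P_{\mathcal M}(z))+P_A^cP_{\mathcal M}(z).$$
On each open orthant $P_{\mathcal M}$ is constant, so there $g$ is the gradient of the objective of Levin and Bendory [10, (4.1)],
$$f(z)=\|z-P_AP_{\mathcal M}(z)\|^2-\tfrac12\|P_A^cz\|^2-\tfrac12\|z-P_{\mathcal M}(z)\|^2.$$

**Lemma 3.** ([9, Lemma 3]) *In the real case, let $y$ correspond to a solution and have no zero entry. On the ball $\|z-y\|<\min_j|y_j|$ we have $f(z)=\frac12\|P_A(z-y)\|^2$, which is convex, and 1-strongly convex along $L$. From any point of this ball, RRR converges linearly to a fixed point, in one step if $\eta=1$.*

*Proof.* See Section IV-D, which condenses the argument of [9]. □

**Lemma 4.** ([9, Lemma 6], slightly sharpened) *In the real case, for all small enough $\epsilon>0$, the inequality $\|g(z)\|<\epsilon$ implies $P_{\mathcal M}(z)\in L\cap\mathcal M$. If also $d=\min_jb_j>0$, then some $y$ corresponding to a solution satisfies*
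$$\|z-y\|<\epsilon\left(1+\frac{\|P_A^cz\|}{d+\epsilon}\right).$$
*If moreover $\min_j|z_j|\ge\epsilon$, one can arrange $\|z-y\|<\epsilon$.*

*Proof.* See Section IV-E, where one convex combination replaces the case analysis of [9]. □

## IV. Proofs

### A. Proof of Theorem 1

We first treat RRR. Define
$$W=L^\perp\cap V^\perp,\qquad \mathcal F=\{\alpha(z^*+w):|\alpha|=1,\ w\in W\},\qquad\delta(z)=\operatorname{dist}(z,\mathcal F).$$
The set $\mathcal F$ is closed and contains $\mathcal O$.

*Step 1: points of $\mathcal F$ near $z^*$ are fixed.* Let $y=\alpha(z^*+w)\in\mathcal F$. Since $P_A$ is complex linear, $P_Ay=\alpha z^*$ and
$$\|y-z^*\|^2=|\alpha-1|^2\|z^*\|^2+\|w\|^2.\tag{5}$$
As $w\perp V$, the entry $w_j$ is a real multiple of $z_j^*$ whenever $b_j\neq0$. For $y$ near $z^*$ the vector $w$ is small, so $z_j^*+w_j$ is a positive multiple of $z_j^*$ for these $j$. Hence $P_{\mathcal M}(y)=\alpha z^*=P_Ay$, and $T(y)=y$.

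*Step 2: the derivative contracts across $\mathcal F$.* For $b_j\neq0$, the map $\zeta\mapsto b_j\zeta/|\zeta|$ is smooth near $z_j^*$, constant along rays, and the identity on the circle $|\zeta|=b_j$. The other coordinates of $P_{\mathcal M}$ vanish identically. So $P_{\mathcal M}$ is smooth near $z^*$, with derivative $P_V$ at $z^*$. The derivative of $T$ at $z^*$ is therefore
$$J=\left(1-\tfrac\eta2\right)I+\tfrac\eta2R_AR_V.$$
The vectors $h$ and $R_AR_Vh$ have equal length, and their difference is $2R_A(P_A-P_V)h$. Expanding the square gives
$$\|Jh\|^2=\|h\|^2-\eta(2-\eta)\|(P_A-P_V)h\|^2.\tag{6}$$
If $P_Ah=P_Vh$, then this vector lies in $L\cap V$, and $h$ differs from it by an element of $W$. By (G), $J$ thus strictly shortens every vector outside
$$K=\mathbb R\,iz^*\oplus W.$$
By compactness, $\rho=\max\{\|Jh\|:h\perp K,\ \|h\|=1\}$ is less than $1$. Writing $P_K$ for the orthogonal projection onto $K$, we get
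$$\|Jh\|\le\rho\|h\|+\|P_Kh\|\quad\text{for all }h.\tag{7}$$

*Step 3: one iteration contracts $\delta$.* Let $y=\alpha(z^*+w)$ be a nearest point of $\mathcal F$ to $z$, and put $h=z-y$. As $z\to z^*$ we have $\|y-z^*\|\le2\|z-z^*\|\to0$, and so $\alpha\to1$ by (5).

Minimality in $\alpha$ gives $h\perp iy$, and minimality in $w$ gives $h\perp\alpha W$. Hence
$$\langle h,iz^*\rangle=\langle h,i(z^*-y)\rangle,\qquad\langle h,v\rangle=\langle h,(1-\alpha)v\rangle\quad(v\in W),$$
which shows that $\|P_Kh\|=o(\|h\|)$. Since $T$ is continuously differentiable near $z^*$ and fixes $y$,
$$T(z)-y=T(z)-T(y)=Jh+o(\|h\|).$$
By (7), given $q\in(\rho,1)$ there is $r>0$ such that $\|T(z)-y\|\le q\|z-y\|$ whenever $\|z-z^*\|<r$. On this ball, therefore,
$$\delta(T(z))\le q\,\delta(z),\qquad\|T(z)-z\|\le2\,\delta(z).\tag{8}$$
Decrease $r$ if necessary so that Step 1 applies on the ball.

*Step 4: summation.* Let $\|z^0-z^*\|<(1-q)r/3$. Induction with (8) gives
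$$\delta(z^t)\le q^t\delta(z^0),\qquad\|z^t-z^*\|\le\|z^0-z^*\|+\frac{2\delta(z^0)}{1-q}<r.$$
The steps have length at most $2q^t\delta(z^0)$. So the iterates converge to a point $z^\infty\in\mathcal F$ in the ball, with $\|z^t-z^\infty\|\le2q^t\delta(z^0)/(1-q)$. Step 1 gives $P_Az^\infty=P_{\mathcal M}(z^\infty)\in\mathcal O$. Finally, $P_A\mathcal F=\mathcal O\subseteq\mathcal F$ implies
$$\operatorname{dist}(P_Az,\mathcal O)\le\delta(z)\le\operatorname{dist}(z,\mathcal O),$$
and (3) and (4) follow.

*RAAR.* The case $\beta=1$ is already covered. For $\beta<1$, replace $W$ by $\{0\}$, so that $\mathcal F=\mathcal O$ consists of fixed points. The derivative is now $J=\beta J_1+(1-\beta)P_V$, where $J_1$ satisfies (6) with $\eta=1$. Thus $\|Jh\|\le\|h\|$, and equality forces $h=P_Vh=P_Ah$, that is, $h\in K$. So (7) holds again, and Steps 3 and 4 are unchanged. □

### B. Proof of Lemma 1

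(a) If (G) fails, choose a unit vector $v\in L\cap V$ orthogonal to $iz^*$. Since $V\perp z^*$, it is orthogonal to all of $\mathcal O$. The formulas for $J$ do not depend on (G), and give $Jv=v$ for both algorithms. Hence, as $s\downarrow0$,
$$\operatorname{dist}(P_AT(z^*+sv),\mathcal O)\ge\langle P_AT(z^*+sv),v\rangle=s+o(s).$$
But (4) bounds the left side by $qs$, a contradiction.

(b) If $v\in L\cap V$, then $|z^*+v|=|z^*-v|$ entrywise. So $z^*+v=\alpha(z^*-v)$ for some $|\alpha|=1$, and $\alpha\neq-1$ because $z^*\ne0$. Thus $v\in\mathbb Cz^*$. Since $v\perp z^*$, we get $v\in\mathbb R\,iz^*$. □

### C. Proof of Lemma 2

The symmetric operator $D=P_A-P_V$ has kernel $K$. By (6), it suffices to show $\mu^2\ge1-\lambda^2$ whenever $Dh=\mu h$ with $h\neq0$ and $0<|\mu|<1$.

The vector $u=P_Ah$ is nonzero, since otherwise $-\mu$ would be an eigenvalue of the projection $P_V$. From $D^2P_A=P_A-P_AP_VP_A=P_AD^2$ we get $D^2u=\mu^2u$. In particular $u\perp K$, so $u\perp iz^*$. Therefore
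$$\mu^2\|u\|^2=\|Du\|^2=\|u\|^2-\|P_Vu\|^2\ge(1-\lambda^2)\|u\|^2.\qquad\square$$

### D. Proof of Lemma 3

No sign changes in the ball, so $P_{\mathcal M}(z)=P_Ay$ there. Substitution gives the formula for $f$, and also $T(z)-y=(I-\eta P_A)(z-y)$. As $\|I-\eta P_A\|\le1$, the iterates stay in the ball, and
$$z^t=y+P_A^c(z^0-y)+(1-\eta)^tP_A(z^0-y).$$
The limit $y+P_A^c(z^0-y)$ lies in the ball and is fixed. □

### E. Proof of Lemma 4

In the real case $\mathcal M$ is finite. Take $\epsilon>0$ smaller than every nonzero value of $\|P_A^cp\|$ with $p\in\mathcal M$. Suppose $\|g(z)\|<\epsilon$, and let $p=P_{\mathcal M}(z)$. Then $P_A^cp=P_A^cg(z)$ has norm less than $\epsilon$, so $p\in L$.

It follows that $u=z-g(z)$ equals $p+P_A^cz$. With $s=\operatorname{phase}(z)$, we have $s_ju_j>|z_j|-\epsilon\ge-\epsilon$ and $s_jp_j\ge d$. Hence
$$y=\frac{d\,u+\epsilon\,p}{d+\epsilon}$$
satisfies $s_jy_j>0$ for all $j$, and so $P_{\mathcal M}(y)=p=P_Ay$. The first bound follows from
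$$z-y=g(z)+\frac{\epsilon}{d+\epsilon}P_A^cz.$$
If $\min_j|z_j|\ge\epsilon$, then already $s_ju_j>0$ for all $j$, and we take $y=u$ instead. □
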